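# Control functionals when the support is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control functionals use the score of a density to estimate an expectation faster than root-n. They rely on a boundary condition, which cannot be imposed in advance if the density stays positive up to the edge of an unknown support. This paper determines what can be achieved from $n$ independent samples, with their function values and scores, when the support is an unknown convex subset of $\mathbb R^d$. We give a finite-sample lower bound on the variance of every estimator that is unbiased for all such supports. We then construct an exactly unbiased estimator in which the convex hull of the samples supplies the boundary. Suppose that the support lies in a known ball, and that the integrand and score lie in a known Hölder ball of order $s$. Then our estimator exceeds the bound by $O(n^{-1-2s/d})$, and its worst-case mean square error has order $n^{-1-\min\{2s/d,\,2/(d+1)\}}$, which is minimax among all estimators. If also $d\ge2$ and $s>d/(d+1)$, its variance multiplied by $n^{(d+3)/(d+1)}$ converges to a weighted affine surface area of the support. No estimator that is unbiased for all convex supports has a smaller constant.

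Keywords: control variates, Stein's method, boundary condition, random polytopes, minimum variance unbiased estimation

## 1 Introduction

### 1.1 Objective

Consider estimation of $\mu=\mathbb E[f(X)]$, where $X$ has density $\pi$ on $\mathcal X\subseteq\mathbb R^d$. The control functionals of Oates, Girolami and Chopin (2014) post-process a cache of samples $x_i$, function values $f_i=f(x_i)$ and scores $u_i=u(x_i)$, where $u=\nabla\log\pi$. A vector field $\phi$ is fitted to one part of the cache, and $f-\psi_\phi$ is averaged over the other part, where

$$\psi_\phi=\nabla\cdot\phi+\phi\cdot u. \tag{1}$$

If the fit is consistent, the variance is $o(n^{-1})$.

The method requires $\mathbb E[\psi_\phi(X)]=0$, and this expectation is the flux of $\pi\phi$ through $\partial\mathcal X$. When $\pi$ does not vanish at the boundary, one must either tailor $\phi$ to $\partial\mathcal X$ or re-parametrise. Both remedies need $\mathcal X$. But $\mathcal X$ is not in the cache, and truncating a density leaves its score unchanged. Supports are often defined only implicitly, for instance by a feasibility test inside a simulator or by a likelihood threshold in nested sampling (Skilling, 2006). Ignoring the boundary is costly. For the mean of an exponential distribution, Oates *et al.* (2014, Table 1) report a mean square error of 0.81, whereas the arithmetic mean has variance 0.02.

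We therefore ask: *can post-processing beat root-n when the support is unknown, and exactly how much does not knowing it cost?*

For convex supports the answer has a simple form. Samples in the interior of the convex hull can have their noise removed by a control functional. Samples at its vertices cannot. To leading order, the least variance of an unbiased estimator is

$$\frac1{n^2}\,\mathbb E\sum_{\text{vertices }x_i}(f_i-\mu)^2 .$$

### 1.2 Comparison with earlier work

Rates for control functionals have been obtained under a valid Stein identity. On a known bounded domain, with a kernel made to vanish at the boundary, Oates *et al.* (2019) prove a mean square error of $O(n^{-1-2s/d+\epsilon})$, where $s$ measures the smoothness of $f$ and $u$. Later developments include South *et al.* (2022) and Lam and Zhang (2023); Liu *et al.* (2026) give a recent account. Stein methods for truncated densities address parameter estimation, and use either the distance to the boundary (Liu *et al.*, 2022) or points known to lie on it (Williams and Liu, 2023). We know of no previous sub-root-n guarantee for score-based integration over an unknown support.

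The closest ideas come from support estimation. Baldin and Reiß (2016) showed that the convex hull of a homogeneous Poisson sample is complete and sufficient, and used this to estimate volume. The exponent $(d+3)/(d+1)$ is known for that problem (see also Gayraud, 1997). Reiß and Selk (2017) treat boundary functionals in a similar way, and Last and Molchanov (2022) give a general theory for Poisson hulls. Our Theorem 1 carries their argument over to normalised expectations at a fixed sample size.

Those estimators need the density on the hull to be known, at least up to a constant. Here both $f$ and $\pi$ are unknown and are seen only through the cache. Our main contribution is to show that this costs nothing in bias and, given enough smoothness, nothing in asymptotic variance.

### 1.3 Outline of the paper

Sec. 2 shows how the standard estimator fails, derives the variance bound, constructs an estimator that approaches it, and establishes rates and constants. Sec. 3 works through tractable examples and Sec. 4 discusses limitations. Appendix A contains the proofs.

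## 2 Methods

### 2.1 Set-up and notation

Our standing assumption is the following.

**(A1)** $\mathcal X\subseteq\mathbb R^d$ is non-empty, open and convex. The density is $\pi\propto e^V1_{\mathcal X}$ with $V\in C^1(\mathcal X)$, and $f\in\mathcal L^2(\pi)$.

The samples $\mathcal D=\{x_i\}_{i=1}^n$ are independent and identically distributed (IID) draws from $\pi$, with $n\ge2$, and $u=\nabla V$. An estimator is a measurable, possibly randomised, function of the cache $(x_i,f_i,u_i)_{i=1}^n$. The arithmetic mean is denoted $\overline\mu_n$.

For $C\subseteq\mathcal X$ of positive volume, write $\pi_C$ for $\pi$ conditioned on $C$, and put $\mu_C=\int f\,d\pi_C$. We call an estimator *support-unbiased* if, for every non-empty open convex $C\subseteq\mathcal X$, it has expectation $\mu_C$ when the samples are drawn from $\pi_C$. Any method that is unbiased whatever the convex support may be has this property.

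Write $H=H_n$ for the convex hull of $\mathcal D$. Let $I$ be the set of indices of its vertices, and let $m=n-|I|$ be the number of other samples, which we call *interior*. Terms carrying a factor $m$ are read as zero when $m=0$.

### 2.2 What the standard estimator computes

Let $k$ be the Stein kernel that Oates *et al.* (2014) build from the squared-exponential covariance, and let $K=(k(x_i,x_j))$. Their simplified estimator is $\sum_iw_if_i$, where $w$ minimises $w^TKw$ subject to $\sum_i w_i=1$. The minimum is their posterior variance for $\mu$ under a flat prior.

**Proposition 1.** *Let $\pi$ be $\pi_0=N(0,I_d)$ truncated to any non-empty open convex set. Let $f$ be the sum of a constant and an element of the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$. Then, almost surely, the posterior variance tends to zero and the simplified estimator converges to $\int f\,d\pi_0$.*

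The estimator thus continues the density analytically across the boundary. Its credible intervals contract on the untruncated expectation, which in general differs from $\mu$.

### 2.3 A lower bound on the variance

We start from a classical property of random polytopes.

**Lemma 1.** *Given $I$ and $(x_i)_{i\in I}$, the interior samples are IID from $\pi_H$.*

Conditioning the arithmetic mean on the hull therefore gives

$$\mu_n^*:=\frac1n\Big\{\sum_{i\in I}f_i+m\,\mu_H\Big\}. \tag{2}$$

This is an oracle, since $\mu_H$ depends on $f$ and $V$ throughout $H$.

**Theorem 1.** *Assume (A1). Then $\mu_n^*$ is support-unbiased, with variance*

$$v_n:=\frac1{n^2}\,\mathbb E\Big[\sum_{i\in I}(f_i-\mu)^2+m(\mu_H-\mu)^2\Big]. \tag{3}$$

*Every support-unbiased estimator has variance at least $v_n$, even if it is given $f$ and $V$ in full.*

Some restriction on the shape of the support is essential. If unbiasedness is demanded for all open subsets of $\mathcal X$, the same proof shows that $\overline\mu_n$ cannot be improved, as in the completeness theorem of Fraser (1954).

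### 2.4 Control functionals on the convex hull

It remains to estimate $\mu_H$. Unlike $\mathcal X$, the set $H$ is known, and by Lemma 1 we hold IID samples from $\pi_H$. We need a field with no flux through $\partial H$, whose size does not depend on the many facets of $H$.

Let $\hat f$ be bounded and measurable on $H$, and let $\hat V$ be $C^1$ on a neighbourhood of $H$. Define the probability density $q\propto e^{\hat V}1_H$ and put $\hat c=\int\hat f q$. For $x\in H$, set

$$\phi(x):=-\frac1{q(x)}\int_0^1\!\!\int_{\mathbb R^d}z\,\big[(\hat f-\hat c)q\big]\big(x+(1-t)z\big)\;q(x-tz)\,dz\,dt, \tag{4}$$

$$\psi(x):=\hat f(x)-\hat c+\phi(x)\cdot\big(u(x)-\nabla\hat V(x)\big). \tag{5}$$

Eqn. 4 moves mass along segments between pairs of points of $H$, in the manner of the formula of Bogovskii (1979). By convexity no mass leaves $H$. The field solves $\nabla\cdot(q\phi)=(\hat f-\hat c)q$ weakly, so Eqn. 5 is exactly the control functional of Eqn. 1.

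**Lemma 2.** *For any such $\hat f$ and $\hat V$ we have $\int\psi\,d\pi_H=0$. Moreover*

$$|\phi|\le2^d\operatorname{diam}(H)\operatorname{osc}(\hat f)\,e^{\operatorname{osc}(\hat V)},$$

*where $\operatorname{osc}$ denotes the supremum minus the infimum over $H$.*

The estimator is computed in three steps.

1. Find the vertices of $H$. Split the interior samples, in index order, into $\mathcal D_0$ of size $m_0=\lfloor m/2\rfloor$ and $\mathcal D_1$ of size $m_1=m-m_0$.
2. Fit $\hat f$ and $\hat V$ using only the vertices and $\mathcal D_0$, and form $\psi$.
3. Return

$$\hat\mu_n:=\frac1n\Big\{\sum_{i\in I}f_i+\frac m{m_1}\sum_{x_i\in\mathcal D_1}\big(f_i-\psi(x_i)\big)\Big\}. \tag{6}$$

Eqns. 4 and 5 require only the fitted functions and the cached scores. No further evaluation of $f$ or of the model is needed.

**Theorem 2.** *Assume (A1), and use any measurable fitting rule for which $\hat\mu_n$ is integrable. Then $\hat\mu_n$ is support-unbiased and*

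$$\mathbb V[\hat\mu_n]=v_n+\mathbb E\Big[\frac{m^2}{n^2m_1}\,\sigma^2\Big], \tag{7}$$

*where $\sigma^2$ is the variance under $\pi_H$ of $f-\hat f-\phi\cdot(u-\nabla\hat V)$.*

A poor fit can increase the variance but cannot introduce bias. If $f$ and $u$ are fitted exactly, the bound of Theorem 1 is attained at finite $n$.

### 2.5 Rates and constants

Let $B$ be the closed unit ball. Write $s=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. Let $\|g\|_s$ be the maximum of the supremum norms on $B$ of the partial derivatives of $g$ of order at most $p$, and of the $\alpha$-Hölder seminorms of those of order $p$. For known $s,L>0$ we assume:

**(A2)** $\mathcal X\subseteq B$.

**(A3)** $f$ and $V$ extend to $B$, with $\|f\|_s\le L$ and $\|\partial_jV\|_s\le L$ for each $j$.

Nothing is assumed about the smoothness, curvature or width of $\mathcal X$.

From now on we use the following fits. Among functions with $\|\hat f\|_s\le L$ that match the values $f_i$ on $\mathcal D_0$, take the one of least $\mathcal L^2(B)$ norm. Among functions with $\hat V(0)=0$ and all $\|\partial_j\hat V\|_s\le L$ whose gradient matches the scores on $\mathcal D_0$, do the same. These feasible sets are convex and compact and have closed graph as a function of the data, so the fits are unique and measurable.

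If a feasible set is empty, we use the zero function. Under (A1) and (A2), the estimator therefore remains unbiased for any bounded score, even when (A3) is false.

**Theorem 3.** *Assume (A1)–(A3). There is a constant $c$, depending only on $(d,s,L)$, such that*

$$v_n\le\mathbb V[\hat\mu_n]\le v_n+c\,n^{-1-2s/d}\qquad\text{and}\qquad v_n\le c\,n^{-1-2/(d+1)}. \tag{8}$$

Allowing bias does not improve the worst-case rate.

**Theorem 4.** *Fix $d\ge1$ and $s,L>0$. Then*

$$\inf_T\ \sup\ \mathbb E[(T-\mu)^2]\;\asymp\;n^{-1-\min\{2s/d,\;2/(d+1)\}}, \tag{9}$$

*where $T$ ranges over all estimators and the supremum is over all $(f,V,\mathcal X)$ satisfying (A1)–(A3). The estimator $\hat\mu_n$ attains this rate.*

The transition occurs at $s=d/(d+1)<1$. Already for Lipschitz $f$ and $u$ it is the unknown boundary that sets the rate, and further smoothness does not help.

Above the transition we can identify the constant. Let $\kappa$ be the generalised Gauss curvature of $\partial\mathcal X$, which exists almost everywhere, and let $b_{d-1}$ be the volume of the unit ball in $\mathbb R^{d-1}$. With $\pi$ extended continuously to the boundary, define

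$$\Omega:=a_d\int_{\partial\mathcal X}(f-\mu)^2\,\pi^{\frac{d-1}{d+1}}\,\kappa^{\frac1{d+1}}\,dS, \tag{10}$$

$$a_d:=\frac{(d^2+d+2)(d^2+1)}{2(d+3)\,(d+1)!}\,\Gamma\Big(\frac{d^2+1}{d+1}\Big)\Big(\frac{d+1}{b_{d-1}}\Big)^{\frac2{d+1}}.$$

This is the affine surface area of $\mathcal X$, weighted by the integrand and the density.

**Theorem 5.** *Assume (A1)–(A3).*

*(a) If $d\ge2$ and $s>d/(d+1)$, then both $n^{(d+3)/(d+1)}v_n$ and $n^{(d+3)/(d+1)}\mathbb V[\hat\mu_n]$ converge to $\Omega$.*

*(b) If $s>d/2$ and $f\ne\mu$ at some extreme point of the closure of $\mathcal X$, then $\mathbb V[\hat\mu_n]/v_n\to1$.*

*(c) If $s\ge d/2$ and the closure of $\mathcal X$ is a polytope, then $\mathbb V[\hat\mu_n]=O(n^{-2}(\log n)^{d-1})$.*

Part (b) covers supports of every convex shape, including those with $\Omega=0$. In that setting a single estimator, given no information on the shape, has asymptotically minimum variance among support-unbiased estimators for each support separately.

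### 2.6 The cost of a fixed split

Eqn. 6 separates vertices from interior samples. One could instead follow Oates *et al.* (2014), building a surrogate $\tilde f$ from the first $r$ samples and averaging it over the remaining $n-r$. This loses a constant factor, however the surrogate is chosen.

**Proposition 2.** *Assume (A1)–(A3), with $d\ge2$ and $\Omega>0$, and put $\gamma=2/(d+1)$. Suppose that, for every non-empty open convex $C\subseteq\mathcal X$, the surrogate satisfies $\int\tilde f\,d\pi_C=\mu_C$ almost surely under sampling from $\pi_C$. Then, for any split sizes $1\le r(n)<n$, the resulting estimator $T_n$ obeys*

$$\liminf_{n\to\infty}\ \mathbb V[T_n]/v_n\ \ge\ (1+\gamma)^{1+\gamma}\gamma^{-\gamma}.$$

For $d=2$ the factor is about 3.07.

## 3 Analytically tractable case studies

### 3.1 The exponential distribution

Take $\pi=\mathrm{Exp}(1)$, $f(x)=x$ and $n=50$, which is the example quoted in Sec. 1.1. The support is unbounded, but Theorems 1 and 2 apply. Affine fits for $f$ and $V$ are exact. With $R=x_{(n)}-x_{(1)}$, Eqn. 6 becomes

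$$\hat\mu_n=\frac1n\Big\{x_{(1)}+x_{(n)}+(n-2)\Big(1+x_{(1)}-\frac R{e^R-1}\Big)\Big\}.$$

Here $x_{(1)}$ is exponential with rate $n$, and $e^{-R}$ is an independent $\mathrm{Beta}(1,n-1)$ variable. Eqn. 3 then evaluates to $(0.961+13.870+0.293)/2500\approx0.0060$. This compares with 0.02 for the arithmetic mean and with the reported 0.81 for the standard control functional. No support-unbiased estimator does better.

### 3.2 A disc

Let $\pi$ be uniform on the unit disc, and let $f$ be the first coordinate. The arithmetic mean has variance $1/(4n)$. Theorem 5(a) gives $\mathbb V[\hat\mu_n]\sim\Omega n^{-5/3}$ with $\Omega\approx1.69$.

### 3.3 A Gaussian in high dimension

Let $\pi=N(0,I_d)$, and again let $f$ be the first coordinate. If the support is known to be $\mathbb R^d$, adding the first component of the score to $f$ gives zero variance from a single sample.

Now suppose that a convex truncation cannot be ruled out. If $x_1$ is not a vertex, then $x_j\cdot x_1\ge|x_1|^2$ for some $j\ne1$. Given $x_1$, this has probability at most $ne^{-|x_1|^2/2}$. Since $\mathbb E[f(X)^2e^{-|X|^2/2}]\le2^{-d/2}$, Theorem 1 gives

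$$v_n\ge\frac1n\big(1-n2^{-d/2}\big).$$

No support-unbiased estimator improves appreciably on the arithmetic mean until $n$ is exponentially large in $d$, although no truncation is actually present. In high dimension, knowledge of the support is indispensable for unbiased variance reduction in this example.

## 4 Discussion

The boundary condition for control functionals can be replaced by convexity of the support, without losing exact unbiasedness or sub-root-n convergence. The price is the noise carried by the vertices of the convex hull. Theorems 1 and 5 identify this price exactly.

The results have several limitations. (i) Lemma 1 uses independence, so Markov chain output is not covered. (ii) The rates require a bounded support, and our fits use $s$ and $L$. (iii) We count only samples and model evaluations. The fits and the integrals over $H$ are treated as exact, and computing them efficiently is a separate problem. (iv) The lower bounds concern post-processing, and do not apply if membership of $\mathcal X$ can be tested at new points. (v) The constant $\Omega$ is optimal among support-unbiased estimators. For biased estimators we have determined only the worst-case rate.

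## A Proofs

We use two published results on random polytopes.

**(F1)** For $n$ independent uniform points in a convex body in $\mathbb R^d$, the expected fraction of its volume missed by their hull is at most $c\,n^{-2/(d+1)}$, where $c$ depends only on $d$ (Groemer, 1974; Bárány and Larman, 1988). For a fixed polytope it is $O(n^{-1}(\log n)^{d-1})$ (Bárány and Larman, 1988).

**(F2)** Let $C\subset\mathbb R^d$ be a convex body, with $d\ge2$. Let $\varrho$ be a continuous positive probability density on $C$, and let $\lambda$ be continuous on $C$. The hull $H_n$ of $n$ independent draws from $\varrho$ satisfies

$$n^{2/(d+1)}\,\mathbb E\int_{C\setminus H_n}\lambda\,dx\ \to\ a_d\int_{\partial C}\lambda\,\varrho^{-2/(d+1)}\kappa^{1/(d+1)}\,dS$$

(Böröczky *et al.*, 2010, Theorem 3.1, extending Schütt, 1994).

*Proof of Proposition 1.* Let $\mathcal H$ be the Hilbert space of $k$. Its elements have the form $\psi_\phi$, where the components of $\phi$ are real analytic and bounded, with bounded gradients. They are therefore real analytic and have mean zero under $\pi_0$.

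The posterior variance $\tau_n^2$ is the squared distance in $\mathcal H$ from the origin to the affine hull of $k(x_1,\cdot),\dots,k(x_n,\cdot)$. Let $g$ be the point nearest the origin in the closed affine hull of the whole infinite sequence. Then $\tau_n\to\|g\|$, and

$$g(x_i)=\langle g,k(x_i,\cdot)\rangle=\|g\|^2\quad\text{for every } i.$$

The samples are almost surely dense in $\mathcal X$, so analyticity forces $g\equiv\|g\|^2$ on $\mathbb R^d$. Since $\int g\,d\pi_0=0$, we obtain $g=0$.

Finally, if $f=c+h$ with $h\in\mathcal H$, then $c=\int f\,d\pi_0$ and $|\sum_i w_if_i-c|\le\|h\|\tau_n\to0$. □

*Proof of Lemma 1.* Fix $J\subseteq\{1,\dots,n\}$ and let $H_J$ be the hull of $(x_j)_{j\in J}$. Up to a null set, $I=J$ holds exactly when each $x_j$ with $j\in J$ is a vertex of $H_J$ and each $x_i$ with $i\notin J$ lies in $H_J$. For fixed $(x_j)_{j\in J}$, this restricts each remaining sample separately to $H_J$. Conditioning a product measure on a product set gives the claim. In particular, $H$ has positive volume almost surely on $\{m>0\}$. □

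*Proof of Theorem 1.* By Lemma 1, $\mu_n^*$ is the conditional expectation of $\overline\mu_n$ given $I$ and $(x_i)_{i\in I}$. It depends only on $H$, so $\mu_n^*=\mathbb E[\overline\mu_n\mid H]$. The same holds under each $\pi_C$, with the same value of $\mu_H$. Hence $\mu_n^*$ is support-unbiased.

To compute its variance, assume without loss of generality that $\mu=0$. Lemma 1 gives

$$n^2\,\mathbb E[(\overline\mu_n-\mu_n^*)^2]=\mathbb E\Big[m\int f^2d\pi_H-m\mu_H^2\Big]=\mathbb E\Big[\sum_{i\notin I}f_i^2-m\mu_H^2\Big].$$

Subtracting this from $n^2\mathbb V[\overline\mu_n]=\mathbb E\sum_{i=1}^nf_i^2$ yields Eqn. 3.

Now let $T$ be support-unbiased with finite variance. Conditionally on $\{H\subset C\}$, the samples are IID from $\pi_C$. For every open convex $C\subseteq\mathcal X$ we therefore have

$$\mathbb E\big[(T-\overline\mu_n)1\{H\subset C\}\big]=0.$$

These events are closed under intersection and include the sure event. They generate $\sigma(H)$, because taking $C$ to be $\mathcal X$ intersected with an open half-space recovers the support function of $H$. Dynkin's lemma gives

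$$\mathbb E[T\mid H]=\mathbb E[\overline\mu_n\mid H]=\mu_n^*,$$

and hence $\mathbb V[T]\ge v_n$.

If $C$ instead ranges over all open subsets of $\mathcal X$, the events $\{\mathcal D\subset C\}$ generate the $\sigma$-field of the unordered sample. The same argument then gives $\mathbb V[T]\ge\mathbb V[\overline\mu_n]$, as stated after the theorem. □

*Proof of Lemma 2.* For fixed $t$, put $y=x+(1-t)z$ and $y'=x-tz$. This change of variables has unit Jacobian, with $z=y-y'$ and $x=y'+t(y-y')$. The integrand in Eqn. 4 vanishes unless $y,y'\in H$, and in that case $x\in H$. For $g$ continuously differentiable near $H$, it follows that

$$\begin{aligned}\int_H q\,\phi\cdot\nabla g&=-\iint(\hat f(y)-\hat c)\int_0^1(y-y')\cdot\nabla g\big(y'+t(y-y')\big)\,dt\;q(y)q(y')\,dy\,dy'\\&=-\iint(\hat f(y)-\hat c)\big(g(y)-g(y')\big)q(y)q(y')\,dy\,dy'\\&=-\int_H(\hat f-\hat c)\,g\,q.\end{aligned}$$

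Take $g=e^{V-\hat V}$. Then $gq\propto\pi_H$ and $\nabla g=g\,(u-\nabla\hat V)$, so this identity says that $\int\psi\,d\pi_H=0$.

For the bound, note that $|z|\le\operatorname{diam}(H)$ and $|\hat f-\hat c|\le\operatorname{osc}(\hat f)$ wherever the integrand is non-zero. Bounding one factor of $q$ by its supremum and integrating the other gives

$$\int q(x+(1-t)z)\,q(x-tz)\,dz\le\max(t,1-t)^{-d}\sup q\le2^d\sup q.$$

Finally, $\sup q/q(x)\le e^{\operatorname{osc}(\hat V)}$ for $x\in H$. □

*Proof of Theorem 2.* Condition on $I$, the vertices and $\mathcal D_0$. Then $\psi$ is fixed and, by Lemma 1, $\mathcal D_1$ is an IID sample from $\pi_H$. By Lemma 2, the conditional mean of $\hat\mu_n$ is $\mu_n^*$. Since

$$f-\psi=\hat c+f-\hat f-\phi\cdot(u-\nabla\hat V),$$

its conditional variance is $m^2\sigma^2/(n^2m_1)$. The law of total variance gives Eqn. 7. The calculation of the mean applies equally under each $\pi_C$, so $\hat\mu_n$ is support-unbiased. □

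The next lemma controls the fits. Results of this type for a fixed domain are due to Krieg and Sonnleitner (2024). We need a constant that is uniform over convex bodies, because $H$ is random.

**Lemma 3.** *Let $C\subseteq B$ be a convex body. Let $y_1,\dots,y_l$ be IID from a law on $C$ that is at least $\eta>0$ times the uniform law. For $x\in C$ put*

$$S(x)=\sup\{|g(x)|:\ \|g\|_s\le1,\ g(y_1)=\dots=g(y_l)=0\}.$$

*Then $\mathbb E[S(x)^2]\le c\,(1+l)^{-2s/d}$, where $c$ depends only on $(d,s,\eta)$.*

*Proof.* Choose points in the interior of $B$ that are unisolvent for polynomials of degree at most $p$. By continuity, there are small balls $B_1,\dots,B_J\subset B$ around them, and a constant $\Lambda$, such that

$$\sup_{dB}|Q|\le\Lambda\max_j|Q(z_j)|$$

for every such polynomial $Q$ and every choice of $z_j\in B_j$. Here $dB$ is the ball of radius $d$, and these objects depend only on $(d,p)$.

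By John's theorem there is an invertible affine map $A$ with $A(B)\subseteq C\subseteq A(dB)$. For $0<t\le1$, put $A_t(z)=x+t(A(z)-x)$. By convexity each set $A_t(B_j)$ lies in $C$, and it has probability at least

$$\eta t^d\operatorname{vol}(B_j)/\operatorname{vol}(dB)\ge c_1t^d.$$

Suppose that each of these sets contains a sample $A_t(z_j)$. Let $g$ be as in the definition of $S(x)$, and let $P$ be its Taylor polynomial of degree $p$ at $x$. The samples in question are zeros of $g$ within distance $2t$ of $x$, so $|P(A_t(z_j))|\le c_2t^s$. The point $z_0=A^{-1}(x)$ lies in $dB$ and satisfies $A_t(z_0)=x$. Taking $Q=P\circ A_t$ therefore gives

$$|g(x)|=|Q(z_0)|\le\Lambda c_2t^s.$$

With $c_3=\max(1,\Lambda c_2)$, we have shown that $\mathbb P(S(x)>c_3t^s)\le Je^{-c_1lt^d}$ for $0<t\le1$. Since $S(x)\le1$,

$$\mathbb E[S(x)^2]\le2sc_3^2J\int_0^1t^{2s-1}e^{-c_1lt^d}\,dt\le c\,(1+l)^{-2s/d}.\qquad\square$$

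*Proof of Theorem 3.* Constants below depend only on $(d,s,L)$. Put $\eta=e^{-2\sqrt dL}$. By (A2) and (A3), for each convex $C\subseteq\mathcal X$ the law $\pi_C$ lies between $\eta$ and $\eta^{-1}$ times the uniform law on $C$.

*Step 1: the missed mass.* Let $\epsilon_n=\mathbb E[\pi(\mathcal X\setminus H_n)]$. Each sample can be generated so that, with probability $\eta$, it is a uniform draw from $\mathcal X$. Except on an event of probability $e^{-\eta n/8}$, at least $\eta n/2$ samples are of this kind. Hence (F1) gives

$$\epsilon_n\le c\,n^{-2/(d+1)}. \tag{11}$$

For a fixed polytope, the same argument gives $\epsilon_n=O(n^{-1}(\log n)^{d-1})$.

*Step 2: the bound $v_n$.* Put

$$e_n=\mathbb E\int_{\mathcal X\setminus H_n}(f-\mu)^2d\pi\le4L^2\epsilon_n.$$

Almost surely, a sample is a vertex exactly when it lies outside the hull of the others. Thus $\mathbb E\sum_{i\in I}(f_i-\mu)^2=ne_{n-1}$, a weighted form of the identity of Efron (1965). Next,

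$$|\mu_H-\mu|=\pi(\mathcal X\setminus H)\,|\mu_H-\mu_{\mathcal X\setminus H}|\le2L\,\pi(\mathcal X\setminus H).$$

The hull $H$ contains the hulls of two independent subsamples of size $\lfloor n/2\rfloor$, so $\mathbb E[\pi(\mathcal X\setminus H)^2]\le\epsilon_{\lfloor n/2\rfloor}^2$. Substitution in Eqn. 3 gives

$$e_{n-1}\le nv_n\le e_{n-1}+4L^2\epsilon_{\lfloor n/2\rfloor}^2. \tag{12}$$

Together with Eqn. 11, this proves the bound on $v_n$.

*Step 3: most samples are interior.* By Eqn. 11, choose a constant $n_0$ with $\epsilon_{n_0-1}\le1/4$. Divide the samples into $\lfloor n/n_0\rfloor$ blocks of size $n_0$, with fewer than $n_0$ left over. A vertex of $H$ that belongs to a block is also a vertex of that block's hull. The vertex counts of the blocks are independent, are at most $n_0$, and have mean $n_0\epsilon_{n_0-1}\le n_0/4$. Hoeffding's inequality gives $\mathbb P(m<n/2)\le ce^{-n/c}$.

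*Step 4: the excess variance.* Under (A3) both fitting problems are feasible. Lemma 2 gives $|\phi|\le2^{d+2}L/\eta$. The functions $f-\hat f$ and $\partial_jV-\partial_j\hat V$ have Hölder norm at most $2L$ and vanish on $\mathcal D_0$.

Condition on $I$ and the vertices, apply Lemma 3 with $C=H$, and integrate over $x$ with respect to $\pi_H$. The conditional expectation of $\sigma^2$ is then at most $c(1+m_0)^{-2s/d}$. Since $m_1\ge m/2$, Eqn. 7 and Step 3 give

$$0\le\mathbb V[\hat\mu_n]-v_n\le\frac cn\,\mathbb E\big[(1+m_0)^{-2s/d}\big]\le c'\,n^{-1-2s/d}.\qquad\square$$

*Proof of Theorem 4.* The upper bound follows from Theorems 2 and 3. For the lower bound we take $V=0$ and bound the Bayes risk under two priors. Each is indexed by independent uniform signs $\omega_1,\dots,\omega_M$.

*Unknown support.* Let $f$ be a small positive multiple of the first coordinate, so that $\|f\|_s\le L$. Put $\rho=c_0n^{-1/(d+1)}$, with $c_0$ small. Choose $M\asymp\rho^{-(d-1)}$ unit vectors $\theta_j$ within $30^\circ$ of the first coordinate axis, at pairwise angles greater than $2\rho$. The caps

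$$A_j=\{x\in B:x\cdot\theta_j\ge\cos\rho\}$$

and their reflections $-A_j$ are pairwise disjoint. They have a common volume of order $\rho^{d+1}$, and the first coordinate exceeds $1/2$ on each $A_j$.

Let $\mathcal X_\omega$ be the open unit ball with the caps $\omega_jA_j$ removed. It is open and convex. Its volume $W$ does not depend on $\omega$ and is bounded below. The target is

$$\mu=-\sum_j\omega_j\beta_j,\qquad\beta_j=W^{-1}\int_{A_j}f\ge c\rho^{d+1}.$$

The likelihood is $W^{-n}\prod_j1\{\mathcal D\cap\omega_jA_j=\emptyset\}$, so the signs remain independent given the data. The sign $\omega_j$ remains uniform if no sample falls in $A_j\cup(-A_j)$. This has probability at least $1-n\operatorname{vol}(A_j)/W\ge1/2$. The Bayes risk, which is the expected posterior variance of $\mu$, is therefore at least

$$\tfrac12\sum_j\beta_j^2\ge c\rho^{d+3}\asymp n^{-1-2/(d+1)}.$$

*Unknown integrand.* This is the classical construction of Bakhvalov (1959). Let $\mathcal X$ be the open unit ball and put $h=c_0n^{-1/d}$. Choose $M\asymp h^{-d}$ disjoint balls of radius $h$ inside $\mathcal X$, with centres $z_j$. Let $\chi\ge0$ be smooth, non-zero and supported in the ball of radius $1/2$, and set

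$$f=a\sum_j\omega_jh^s\chi\big((\cdot-z_j)/h\big).$$

For a small constant $a>0$ we have $\|f\|_s\le L$. Each sign contributes a term of order $h^{s+d}$ to $\mu$. The signs are again independent given the data, and $\omega_j$ remains uniform if its ball contains no sample. This has probability at least $1-nh^d\ge1/2$. The Bayes risk is thus at least $cMh^{2(s+d)}\asymp n^{-1-2s/d}$.

The larger of the two bounds gives Eqn. 9. □

*Proof of Theorem 5.* (a) Apply (F2) with $\varrho=\pi$ and $\lambda=(f-\mu)^2\pi$ to obtain $n^{2/(d+1)}e_n\to\Omega$. By Eqn. 11, the last term of Eqn. 12 is $O(n^{-4/(d+1)})$. Hence $n^{(d+3)/(d+1)}v_n\to\Omega$; this step does not use the restriction on $s$. When $s>d/(d+1)$, the excess in Eqn. 8 is $o(n^{-(d+3)/(d+1)})$.

(b) Let $z$ be an extreme point with $f(z)\ne\mu$, and fix $\delta>0$. The convex hull of $\{x\in\overline{\mathcal X}:|x-z|\ge\delta\}$ is compact and does not contain $z$. Almost surely the samples accumulate at $z$, so $H_n$ is eventually not contained in this hull. It must then have a vertex within $\delta$ of $z$.

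By continuity of $f$ and Fatou's lemma applied to Eqn. 3,

$$\liminf_n n^2v_n\ge(f(z)-\mu)^2>0.$$

When $s>d/2$, the excess in Eqn. 8 is $o(n^{-2})$.

(c) Combine Eqns. 8 and 12 with the bound on $\epsilon_n$ for polytopes from Step 1. □

*Proof of Proposition 2.* Let $\mathcal C$ be the countable family of sets obtained by intersecting $\mathcal X$ with finitely many rational open half-spaces. Given $H_r\subset C$, the first $r$ samples are IID from $\pi_C$. Hence, almost surely,

$$\int_C(\tilde f-f)\,d\pi=0\quad\text{for every }C\in\mathcal C\text{ containing }H_r.$$

These sets include $\mathcal X$ and are closed under intersection. The identity therefore extends to the $\sigma$-field $\mathcal G$ that they generate.

Let $h$ be the support function of $H_r$. For rational $\theta$, the map $x\mapsto\max\{\theta\cdot x,h(\theta)\}$ is $\mathcal G$-measurable. Each $x\notin H_r$ satisfies $\theta_j\cdot x>h(\theta_j)$ for all members of some rational basis $\theta_1,\dots,\theta_d$. On the set where these inequalities hold, $x$ is a linear function of the corresponding $d$ measurable maps. Countably many such sets cover $\mathcal X\setminus H_r$, so $\mathcal G$ contains all of its Borel subsets. It follows that $\tilde f=f$ almost everywhere outside $H_r$, and so

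$$\mathbb V[T_n]\ge e_r/(n-r).$$

By the proof of Theorem 5(a), $e_r\sim\Omega r^{-\gamma}$ and $v_n\sim\Omega n^{-1-\gamma}$. The sequence $e_r$ is non-increasing and hence positive, so the ratio $\mathbb V[T_n]/v_n$ diverges along any subsequence on which $r$ is bounded. Along a subsequence with $r\to\infty$, the result follows from

$$r^\gamma(n-r)\le n^{1+\gamma}\gamma^\gamma(1+\gamma)^{-1-\gamma}.\qquad\square$$
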